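# Common $p$-Belief with Plausibility Measures: A Short Proof of the Pacuit–Yang Agreement Theorem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Aumann [1] showed in 1976 that agents with a common prior have equal posteriors for an event whenever those posteriors are common knowledge. Three later developments of his theorem meet in this paper.

1. Cave [3] and Bacharach [2] isolated its qualitative core, a sure-thing principle: a verdict reached on each of several disjoint information sets is also reached on their union.

2. Monderer and Samet [7] weakened common knowledge to common $p$-belief and bounded the disagreement by $2(1-p)$. Neeman [8] improved the bound to $1-p$. His method confines both posteriors to a short interval by estimating an event and its complement from below (see [10, Theorem 3.15] for a recent use). We call the result the **MSN-Theorem**.

3. Pacuit and Yang [9] carried the MSN-Theorem over to conditional plausibility measures [5, 6]. Their values are only partially ordered, and their addition need not be total, commutative or associative. The main theorem [9, Theorem 5.9] says that, in an additive model with a common prior and two comparison properties called **CP6** and **CP7**, commonly $d$-believed posteriors differ by at most $\top\ominus d$ whenever their difference exists.

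We give a short proof of this main theorem, with no additional hypothesis. Pacuit and Yang defer their proof to a full version, which we have not seen (a longer treatment by them is cited in [11]). Our point of comparison is therefore the route laid out in [9]. It consists of a four-part lemma about the set of states where the posteriors are commonly believed, a two-case comparison lemma, and a calculus of subtraction (Lemmas 3.5, 3.7, 5.3 and 5.4 there).

Our proof works directly from the axioms. It keeps two known ingredients: the pooling of information sets from [1, 7], and the comparison of two agents from [9]. Each takes a few lines when applied to a single self-evident event. The main simplification comes after that, since we construct no interval and do no calculation with differences. We write $\top$ as a sum in which the disagreement is one term, lower the other two terms, and cancel them.

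The same sum proves the version with multiplication [9, Theorem 5.7], for acceptable models with associative addition and thresholds $d\neq\bot$. It also gives an analogue of the bound $2(1-p)$ without **CP6**, **CP7** or multiplication, provided that $d\ne\bot$, every nonempty event can be conditioned on, and the doubled bound is defined.

Section 2 shows the idea for probabilities. Section 3 gives the definitions and Section 4 the proofs. Section 5 derives the doubled bound, and Appendix A shows that two of the hypotheses cannot be relaxed.

## 2 Background: The MSN-Theorem

Let $P$ be a common prior probability. Suppose that it is common $p$-belief that agents $i$ and $j$ have posteriors $r_i$ and $r_j$ for $E$. Pooling information sets produces events $Z\subseteq A_i\cap A_j$ with $P(E\mid A_k)=r_k$ and $P(Z\mid A_k)\ge p$ for $k=i,j$.

Let $\lambda$ be $P$ conditioned on the more probable of $A_i$ and $A_j$. On subsets of $Z$, it lies below both $P(\cdot\mid A_i)$ and $P(\cdot\mid A_j)$. With $c=r_i-r_j$,

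$$1=P(\overline E\mid A_i)+r_j+c\ \ge\ \lambda(Z-E)+\lambda(Z\cap E)+c\ \ge\ p+c .$$

This is the familiar bound on the distance between two probability measures by their overlap. Written in this way it involves only sums, and it only ever makes their terms smaller, so no undefined sum can arise. The one step unavailable for plausibility values is regrouping the three terms. Cancellation will take its place.

## 3 Epistemic Plausibility Models

The framework is that of [9], with a common prior throughout. Let $D$ be a partially ordered set with least element $\bot$ and greatest element $\top$. Let $\mathcal F$ be a $\sigma$-algebra of **events** on a nonempty set $W$, and write $\overline S$ for $W-S$. The events that can be conditioned on form a family $\mathcal F'\subseteq\mathcal F$, closed under supersets in $\mathcal F$.

**Definition 3.1 (Additive Conditional Plausibility Structure).** Such a structure consists of a map $Pl:\mathcal F\times\mathcal F'\to D$ and a partial binary operation $\oplus$ on $D$ satisfying the following, for all $S,T\in\mathcal F$ and $A\in\mathcal F'$.

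- **(CP1)** $Pl(A\mid A)=\top$.
- **(CP2)** $Pl(\emptyset\mid A)=\bot$.
- **(CP3)** $S\subseteq T$ implies $Pl(S\mid A)\le Pl(T\mid A)$.
- **(CP4)** $Pl(S\mid A)=Pl(S\cap A\mid A)$.
- **(A1)** Let $a\oplus b$ be defined. Then $b'\le b$ iff $a\oplus b'$ is defined and $a\oplus b'\le a\oplus b$. Likewise, $a'\le a$ iff $a'\oplus b$ is defined and $a'\oplus b\le a\oplus b$.
- **(A2)** Every $a\in D$ has some $b\in D$ with $a\oplus b=\top$.
- **(A3)** $S\cap T=\emptyset$ implies $Pl(S\cup T\mid A)=Pl(S\mid A)\oplus Pl(T\mid A)$.
- **(A4)** If $A$ is a disjoint union of sets $H\in\mathcal F'$, each satisfying $a\le Pl(S\mid H)\le b$, then $a\le Pl(S\mid A)\le b$.

By **CP1** and **CP4**, $Pl(W\mid A)=\top$. We give names to the two directions of **A1**.

- **Lowering.** If $a\oplus b$ is defined, $a'\le a$ and $b'\le b$, then $a'\oplus b'$ is defined and $a'\oplus b'\le a\oplus b$.
- **Cancellation.** If $a\oplus b\le a\oplus b'$, with both sides defined, then $b\le b'$.

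The notation $b\ominus a$ stands for the element $c$ with $a\oplus c=b$, when there is one. Cancellation makes it unique, and $\top\ominus a$ always exists by **A2**.

**Definition 3.2 (Additive Epistemic Plausibility Model).** A model adds to such a structure a set $\mathcal A$ of agents and, for each $k\in\mathcal A$, a partition $\Pi_k$ of $W$ into **cells** belonging to $\mathcal F'$. The cell containing $w$ is $\Pi_k(w)$. For $d\in D$ and $S\in\mathcal F$, put

$$B_k^d(S)=\{w\mid Pl(S\mid\Pi_k(w))\ge d\}.$$

This set is assumed to belong to $\mathcal F'$ whenever it is nonempty.

**Definition 3.3 (Common $d$-Belief).** For $X\in\mathcal F$, a state $w$ belongs to $CB^d(X)$ if there is an event $Z$ such that

$$w\in Z\subseteq B_k^d(Z)\cap B_k^d(X)\quad\text{for every }k\in\mathcal A.$$

We call such a $Z$ a **witness**.

## 4 Proofs of the Generalized MSN-Theorems

Throughout, fix $E\in\mathcal F$, $d\in D$ and values $r_k\in D$ for $k\in\mathcal A$, and let

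$$X=\{w\mid Pl(E\mid\Pi_k(w))=r_k\text{ for all }k\in\mathcal A\}.$$

As in [9], the hypothesis $CB^d(X)\neq\emptyset$ presupposes that $X$ is an event. The main theorem assumes two further properties.

- **(CP6)** Let $S,T\in\mathcal F$ and $A,A'\in\mathcal F'$ with $S,T\subseteq A\cap A'$. If $\bot\ne Pl(S\mid A)\ge Pl(S\mid A')$, then $Pl(T\mid A)\ge Pl(T\mid A')$.
- **(CP7)** For $S\in\mathcal F$ and $i,j\in\mathcal A$, the values $Pl(S\mid B_i^d(S))$ and $Pl(S\mid B_j^d(S))$ are comparable whenever both are defined.

(The threshold in **CP7** is printed as $p$ in [9]. We need it only for the given $d$.)

**Theorem 4.1 (Generalized MSN-Theorem without Multiplication [9, Theorem 5.9]).** Consider an additive epistemic plausibility model with a common prior that satisfies **CP6** and **CP7**. If $CB^d(X)\ne\emptyset$, then

$$r_i\ominus r_j\le\top\ominus d$$

for all agents $i,j$ such that $r_i\ominus r_j$ exists.

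*Proof.* Since $\bot\oplus\top=\top$ by **A3**, the bound is $\top$ when $d=\bot$. So let $d\ne\bot$, and put $c=r_i\ominus r_j$.

*Step 1: Pool.* Take a witness $Z$. For $k=i,j$, let $A_k=B_k^d(Z)$, which contains $Z$ and is a union of cells $H$ of $\Pi_k$ with $Pl(Z\mid H)\ge d$. By **CP2** and **CP4**, a cell meets every event to which it gives plausibility at least $d$. So each such $H$ meets $Z\subseteq B_k^d(X)$, whence $Pl(X\mid H)\ge d$. Then $H$ also meets $X$, whence $Pl(E\mid H)=r_k$. Now **A4** gives

$$Pl(Z\mid A_k)\ge d\qquad\text{and}\qquad Pl(E\mid A_k)=r_k. \tag{1}$$

*Step 2: Compare.* By **CP7**, we can let $\lambda$ be whichever of $Pl(\cdot\mid A_i)$ and $Pl(\cdot\mid A_j)$ is smaller at $Z$. Then $\bot\neq Pl(Z\mid A_k)\ge\lambda(Z)$ for $k=i,j$, so **CP6** and **CP3** give

$$\lambda(Z\cap S)\le Pl(S\mid A_k)\qquad\text{for all }S\in\mathcal F. \tag{2}$$

*Step 3: Lower and cancel.* Since $r_j\oplus c=r_i=Pl(E\mid A_i)$, **A3** gives

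$$Pl(\overline E\mid A_i)\oplus(r_j\oplus c)=\top. \tag{3}$$

By (1) and (2), we may lower $Pl(\overline E\mid A_i)$ to $\lambda(Z-E)$ and $r_j$ to $\lambda(Z\cap E)$. Thus

$$\lambda(Z-E)\oplus\big(\lambda(Z\cap E)\oplus c\big)\ \le\ \top\ =\ \lambda(Z-E)\oplus\big(\lambda(Z\cap E)\oplus\lambda(\overline Z)\big),$$

where the equality is **A3**, used twice. Cancelling twice leaves $c\le\lambda(\overline Z)$. As $d\le\lambda(Z)$ by (1), lowering gives

$$d\oplus c\ \le\ \lambda(Z)\oplus\lambda(\overline Z)\ =\ \top\ =\ d\oplus(\top\ominus d).$$

Cancelling $d$ proves the theorem. ∎

**Remark 4.2.** The last display shows that $c\le\top\ominus d$ follows from the mere existence of the sum $d\oplus c$. This way of reading an inequality is standard for effect algebras [4]. Their commutative and associative laws are not used above.

The second theorem of [9] replaces **CP6** and **CP7** with algebraic assumptions. A model is **acceptable** if $Pl(S\mid A)\neq\bot$ implies $S\cap A\in\mathcal F'$. A **multiplication** is a partial operation $\otimes$ on $D$ with the following properties.

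- **(M1)** If $b'\le b$, then $a\otimes b'\le a\otimes b$ whenever both products are defined.
- **(M2)** If $a\oplus a'$ is defined, then $(a\oplus a')\otimes b=(a\otimes b)\oplus(a'\otimes b)$.
- **(M3)** $Pl(S\mid A)=Pl(S\mid Y)\otimes Pl(Y\mid A)$ for $S\in\mathcal F$ and $Y,A\in\mathcal F'$ with $S\subseteq Y\subseteq A$.

In **M2** and in the associative law, we read an equation as saying that if either side is defined, then both are defined and equal.

**Theorem 4.3 (Generalized MSN-Theorem with Multiplication; cf. [9, Theorem 5.7]).** Consider an acceptable additive epistemic plausibility model with a common prior, an associative $\oplus$ and a multiplication. Suppose that $d\ne\bot$ and that $\top\otimes d$ is defined. If $CB^d(X)\neq\emptyset$, then

$$r_i\ominus r_j\le\top\ominus(\top\otimes d)$$

for all agents $i,j$ such that $r_i\ominus r_j$ exists.

*Proof.* Define $c,Z,A_i,A_j$ as before. Neither (1) nor (3) used **CP6** or **CP7**, so both hold. By (1) and acceptability, $Z\in\mathcal F'$. Put

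$$a=Pl(Z\cap E\mid Z)\otimes d,\qquad b=Pl(Z-E\mid Z)\otimes d.$$

By **A3** and **M2**, these are defined and $b\oplus a=\top\otimes d$. By (1), **M1**, **M3** and **CP3**,

$$a\le Pl(Z\cap E\mid A_j)\le r_j,\qquad b\le Pl(Z-E\mid A_i)\le Pl(\overline E\mid A_i).$$

Lowering in (3) shows that $b\oplus(a\oplus c)$ is defined, and by associativity it equals $(\top\otimes d)\oplus c$. This is at most $\top=(\top\otimes d)\oplus(\top\ominus(\top\otimes d))$. Now cancel $\top\otimes d$. ∎

**Remark 4.4.** The statement of [9, Theorem 5.7] does not exclude $d=\bot$. That case is trivial if $\top\otimes\bot=\bot$, but it can fail otherwise (Example A.1). Also, [9, Remark 5.11] asserts that **A3** is not needed when both summands are $\bot$. We use **A3** as stated, and Theorem 4.1 is false under that weakening (Example A.2).

## 5 Conclusion and Applications

The theorem of Pacuit and Yang comes down to the single identity (3). Properties **CP6** and **CP7**, or a multiplication, serve only to supply lower bounds for two of its terms. As an application, we let **A4** supply the lower bounds instead. This recovers the original constant of Monderer and Samet.

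**Proposition 5.1.** Consider an additive epistemic plausibility model with a common prior in which every nonempty event belongs to $\mathcal F'$. Let $d\neq\bot$ and $e=\top\ominus d$, and suppose that $e\oplus e$ is defined. If $CB^d(X)\ne\emptyset$, then $r_i\ominus r_j\le e\oplus e$ whenever $r_i\ominus r_j$ exists.

*Proof.* Define $c,Z,A_i,A_j$ as before. Put $U=A_i\cup A_j$, $C=A_i\cap A_j$ and $\lambda=Pl(\cdot\mid U)$. For $k=i,j$ and every event $S\subseteq A_k$,

$$\lambda(S)\le Pl(S\mid A_k).$$

This is trivial if $U=A_k$. Otherwise it follows from **A4**, because $Pl(S\mid U-A_k)=\bot$.

Hence (2) holds with $C$ in place of $Z$, and the first two cancellations of Step 3 give

$$c\le\lambda(\overline C)=\lambda(A_i-A_j)\oplus\lambda(A_j-A_i).$$

Since $Z\subseteq C$, the two summands are at most $Pl(\overline Z\mid A_i)$ and $Pl(\overline Z\mid A_j)$, respectively. Each of these is at most $e$, by cancellation in

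$$d\oplus Pl(\overline Z\mid A_k)\le Pl(Z\mid A_k)\oplus Pl(\overline Z\mid A_k)=\top=d\oplus e.$$

Lowering both terms of $e\oplus e$ finishes the proof. ∎

## A Necessity of Two Hypotheses

Both examples have two agents and $D=\{0,1\}$, with $\oplus$ ordinary addition except that $1\oplus1$ is undefined. This operation is associative and satisfies **A1** and **A2**. Every subset of $W$ is an event, and $\mathcal F'$ consists of the nonempty ones.

First, Theorem 4.3 needs $d\ne\bot$.

**Example A.1.** Let $W$ have one state, let $Pl$ be its unique probability measure, and put $a\otimes b=a$. The model is additive and acceptable, and **M1**–**M3** hold. Take $d=0$, $r_1=1$ and $r_2=0$. Every event, including $X=\emptyset$, is commonly $0$-believed. But $r_1\ominus r_2=1$, whereas $1\ominus(1\otimes0)=0$.

Second, Theorem 4.1 needs **A3** even when both summands are $\bot$.

**Example A.2.** Let $W=\{w_1,w_2,w_3\}$, and put $Pl(S\mid A)=1$ exactly when $|S\cap A|>|A|/2$. Properties **CP1**–**CP4** and **A4** are immediate, and **CP7** holds because $D$ is a chain. Two disjoint sets cannot both hold a majority, so **A3** holds unless both summands are $0$.

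For **CP6**, let $S,T\subseteq A\cap A'$ with $Pl(S\mid A)=Pl(T\mid A')=1$. We must show that $Pl(T\mid A)=1$. If $|A|\le2$, then $A=S\subseteq A'$, so $|T|>|A'|/2\ge|A|/2$. If $A=W$, then $|A'|\ge|S|\ge2$, so $|T|\ge2$.

Now take

$$\Pi_1=\{W\},\qquad \Pi_2=\{\{w_1,w_2\},\{w_3\}\},\qquad E=\{w_2,w_3\},$$

with $d=1$, $r_1=1$ and $r_2=0$. Then $X=\{w_1,w_2\}$, and $X$ is its own witness, so $CB^d(X)\ne\emptyset$. But $r_1\ominus r_2=1$, whereas $\top\ominus d=0$.
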